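# Residual Flows Can Need Unbounded Depth on Nearly Isometric Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the bi-Lipschitz constant needed to reach a target does not control the depth a normalising flow needs. In every dimension $d\ge2$ we construct an image of the Gaussian under a map with bi-Lipschitz constant arbitrarily close to one. Residual flows with a fixed per-layer Lipschitz bound converge to this target only if their depth diverges, whatever their width. The same holds for coupling, autoregressive, linear and convex potential layers with bounded bi-Lipschitz constants. The obstruction is a rotation of chords that the density forces on the transport. In the plane, under a fixed bound on the overall bi-Lipschitz constant, we show that accuracy $\varepsilon$ for this target takes $\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ residual layers. In contrast, a continuously indexed flow represents the same target exactly with one residual layer that depends on a scalar Gaussian index.

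## 1 Introduction

A *normalising flow* describes a target $P_X^\star$ on $\mathbb R^d$ by the process

$$Z\sim P_Z,\qquad X:=f(Z),\tag{1}$$

where the bijection $f$ is a composition of simple layers. In a *residual flow* (ResFlow; Behrmann et al., 2019; Chen et al., 2019) the layers satisfy

$$f_\ell^{-1}(x)=x+g_\ell(x),\qquad \operatorname{Lip}g_\ell\le\kappa<1.\tag{2}$$

Write $\operatorname{BiLip}f=\max(\operatorname{Lip}f,\operatorname{Lip}f^{-1})$. Cornish et al. (2020) proved that if the supports of the prior and target are not homeomorphic, then $\operatorname{BiLip}f$ diverges as the model converges. A ResFlow with $L$ layers has $\operatorname{BiLip}f\le(1-\kappa)^{-L}$, so its depth diverges too. This motivated their *continuously indexed flows* (CIFs).

Their argument leaves the converse open. If a well-conditioned transport from prior to target exists, can a flow of bounded depth reach the target? The flow does not have to reproduce the given transport. It may use any of the infinitely many others, and its layers may be arbitrarily wide.

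Our main result is that the answer is no, even when the given transport is almost an isometry. Theorem 2.2 gives such a target in every dimension $d\ge2$, and no choice of prior with a continuous density helps. Theorem 2.4 shows that in the plane the density forces every bi-Lipschitz transport to rotate chords through unbounded angles. It also determines the resulting depth when the bi-Lipschitz constant is bounded.

An index removes the difficulty for this target. Theorem 3.1 represents it exactly by a CIF with one residual layer. Indexing can therefore save unboundedly many layers where there is no topological mismatch and no need for a large bi-Lipschitz constant.

## 2 Depth Constraints on Pushforwards

We measure all architectures on one scale. Let $\operatorname{depth}f$ be the least $N$ such that

$$f^{-1}=O\circ\phi_N\circ\cdots\circ\phi_1,\qquad \operatorname{Lip}(\phi_i-\mathrm{Id})\le\tfrac12,\tag{3}$$

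with $O$ orthogonal, and let it be $\infty$ if there is no such $N$. The $\phi_i$ are otherwise unrestricted. Clearly $\operatorname{BiLip}f\le2^{\operatorname{depth}f}$.

**Proposition 2.1.** *Depth is subadditive under composition. In each of the following cases, $f$ and $f^{-1}$ have depth bounded in terms of $d$ and $K$:*

1. *$\operatorname{Lip}(f-\mathrm{Id})\le1-1/K$.*
2. *$\operatorname{BiLip}f\le K$, and $f$ is affine, or the gradient of a convex function, or triangular with its $i$th component increasing in $x_i$.*
3. *$f$ is the time-one map of a velocity field with $\int_0^1\operatorname{Lip}v_t\,dt\le K$.*

Coupling and autoregressive layers are triangular after reordering coordinates. Below, $\gamma_d$ is the standard Gaussian.

**Theorem 2.2.** *Let $d\ge2$ and $\Lambda>1$. There is a bijection $f^\star$ of $\mathbb R^d$ with $\operatorname{BiLip}f^\star\le\Lambda$ such that $P_X^\star:=f^\star\#\gamma_d$ satisfies $\Lambda^{-1}\gamma_d\le P_X^\star\le\Lambda\gamma_d$ and has the following property. If $P_Z$ has a continuous density and $f_n\#P_Z\to P_X^\star$ weakly, then*

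$$\operatorname{depth}f_n\to\infty.$$

This target has structure at arbitrarily small scales. Truncating its construction gives smooth examples.

**Corollary 2.3.** *For all $d\ge2$, $\Lambda>1$ and $N$, there is a $C^\infty$ diffeomorphism with bi-Lipschitz constant at most $\Lambda$ whose pushforward of $\gamma_d$ lies outside the weak closure of $\{f\#\gamma_d:\operatorname{depth}f\le N\}$.*

To describe the obstruction, identify $\mathbb R^2$ with $\mathbb C$. An orientation-preserving embedding $g$ of a convex open set has a continuous angle function

$$\tau(a,b):=\arg\frac{g(b)-g(a)}{b-a}\in\mathbb R,\qquad a\ne b,\tag{4}$$

which is unique up to a constant in $2\pi\mathbb Z$. Its *twist* is $\operatorname{Tw}g:=\sup\tau-\inf\tau$. If $g$ reverses orientation, we first compose it with a reflection. Let $d_{\rm LP}$ be the Lévy–Prokhorov metric, and put

$$n(\varepsilon):=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

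**Theorem 2.4.** *For $d=2$, the target of Theorem 2.2 can be chosen so that, for some $c,C>0$ and all small $\varepsilon$:*

1. *Every bi-Lipschitz $f$ with $d_{\rm LP}(f\#\gamma_2,P_X^\star)\le\varepsilon$ satisfies*
$$(1+\operatorname{Tw}f)\,(\operatorname{BiLip}f)^{120}\ge c\,n(\varepsilon).$$
2. *Some smooth $f$ with this accuracy has $\operatorname{BiLip}f\le\Lambda$ and $\operatorname{depth}f\le C\,n(\varepsilon)$.*

Here is the idea. As a unit vector $e$ turns, its image under a matrix $A$ turns at rate $\det A/|Ae|^2$. In the direction that $A$ rotates most, this rate is one, so

$$\det A=|Ae|^2.\tag{5}$$

Along a segment of maximal rotation, the Jacobian is thus determined by the stretch. Nearby parallel segments have almost the same mean stretch, so two thin strips beside the segment cannot have different densities. Our target has such pairs of strips close to every segment in a disc. It is still a nearly isometric image of the Gaussian, because a bi-Lipschitz bound does not limit accumulated rotation.

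All proofs are in Section B of the Supplement.

### 2.1 Practical Implications

By Proposition 2.1, a convergent sequence of flows built from the listed layers has either a diverging number of layers or a diverging constant $K$. Also, no velocity field with $\int\operatorname{Lip}v_t\,dt<\infty$ carries the Gaussian to our target. Bounding this integral therefore cannot establish the existence of the bi-Lipschitz transport, whichever interpolation between the two measures is used. Nor does any finite chain of bi-Lipschitz Brenier or Knothe–Rosenblatt maps connect them.

In the plane we need no bound on individual layers. A composition of $N$ residual, affine, increasing triangular or convex potential homeomorphisms has twist at most $2\pi N$ (Section B.1). Theorem 2.4 then gives

$$N\,(\operatorname{BiLip}f)^{120}\gtrsim n(\varepsilon).$$

Under any fixed bound $\operatorname{BiLip}f\le M$ with $M\ge\Lambda$, the optimal depth for this target is $\Theta(n(\varepsilon))$. Without such a bound, a ResFlow with fixed $\kappa$ needs $\Omega(\log\log(1/\varepsilon))$ layers. These rates are slow, and we do not claim that they explain the depths used on particular datasets.

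## 3 Continuously Indexed Flows

A CIF replaces $f$ by a family of bijections $F(\cdot;u)$ and draws the index at random. We need only the simplest case, in which the index is a scalar independent of $Z$:

$$Z\sim\gamma_d,\qquad U\sim\gamma_1,\qquad X:=F(Z;U).\tag{6}$$

**Theorem 3.1.** *Given $\kappa\in(0,1)$, the target of Theorems 2.2 and 2.4 can be chosen to be exactly the law of $X$ in (6), where*

$$F^{-1}(x;u)=x+g(x;u),$$

*$g$ is jointly Lipschitz, and $\operatorname{Lip}g(\cdot;u)\le\kappa$ for all $u$.*

The mechanism is an identity for $2\times2$ matrices. If a scalar $a$ has mean zero and variance one, then

$$\mathbb E\det(I+aB)=1+\det B.\tag{7}$$

Suppose $V$ has a small Lipschitz constant and $a$ is bounded. Then every $\mathrm{Id}+aV$ is a residual layer, however much $V$ twists, and averaging recovers the Jacobian of $V$. We construct the target so that, in suitable coordinates, its density is one plus a sum of four such Jacobians.

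Here the index enters the residual block itself. This fits the general definition of Cornish et al. (2020), but differs from the shift-and-scale form used in their experiments. The theorem concerns the marginal of the model, and makes no claim about variational training.

## 4 Comparison with Related Results

### 4.1 Comparison with Lower Bounds for Flows

Cornish et al. (2020), Verine et al. (2021), Salmona et al. (2022) and Tam et al. (2026) bound the Lipschitz constant of a transport, or of its inverse, from below. Such bounds cannot exceed $\Lambda$ for our target. The depth bounds for distributions in Kong and Chaudhuri (2020) and Koehler et al. (2021) restrict the form of a layer or its number of parameters. Our residual blocks are arbitrary Lipschitz maps.

On the positive side, Lee et al. (2021) obtain well-conditioned coupling flows for smooth, strongly log-concave targets with Gaussian padding. Iske and Schönlieb (2026) prove universality when Lipschitz bounds are allowed to grow. Neither gives a depth bound in terms of the conditioning of an existing transport, and Theorem 2.2 shows that there is none.

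### 4.2 Comparison with Factorisations of Maps

That nearly isometric maps can rotate without bound goes back to John (1961). The standard example is the spiral $z\mapsto z|z|^{is}$, whose factorisations were studied by Freedman and He (1988). It has infinite twist, and hence infinite depth in the sense of (3). However, it preserves $\gamma_2$, so the identity produces the same distribution. Our contribution is a density that forces such behaviour on *every* bi-Lipschitz transport. Bartlett et al. (2018) factor smooth bi-Lipschitz maps into near-identity maps, with bounds that depend on smoothness. Corollary 2.3 shows that some such dependence remains when only the pushforward must be matched.

### 4.3 Other Related Work

The closest arguments are those of Burago and Kleiner (1998) and McMullen (1998). They construct densities that are not the Jacobian of any bi-Lipschitz map. We borrow their strategy of placing a fine pattern along a nearly extremal segment. Our extremal quantity is rotation rather than stretch, and our pattern remains the Jacobian of a near-isometry.

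The target is built by corrugation in the manner of Nash (1954), with mollification as in Conti et al. (2012). Our reduction to the plane uses the rigidity of almost maximal derivatives, an idea familiar from Preiss (1990). The chord angle (4) is classical (Hopf, 1935).

## 5 Conclusion and Future Work

A target can be almost isometric to the Gaussian and still require unbounded residual depth, while one indexed layer represents it exactly. We have no rate for $d\ge3$, and have not determined the planar rate when conditioning is unrestricted. We also do not know whether CIFs of bounded depth represent every bi-Lipschitz image of the Gaussian.

---

# Supplementary Material

## A Guide to Notation

| Symbol | Meaning |
|---|---|
| $\mathbb D_s$ | The open disc of radius $s$ about $0\in\mathbb C$ |
| $\mathrm Dg$, $Jg$ | The derivative of $g$ and its determinant |
| $\xi\wedge\nu$ | The determinant of two planar vectors |
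| $\lvert E\rvert$ | The Lebesgue measure of a set $E$ |
| $\Phi$ | The standard Gaussian distribution function |
| $f\#P$ | The pushforward of $P$ by $f$ |

We use the standard fact that Jacobians converge weakly when uniformly Lipschitz maps converge locally uniformly.

## B Proofs

### B.1 Preliminaries

**Proof of Proposition 2.1.** Orthogonal conjugation preserves the condition on $\phi_i$ in (3). Orthogonal factors can therefore be collected on the left, which gives subadditivity.

In cases 1 and 2, put $f_t=(1-t)\mathrm{Id}+tf$. For affine $f$, first remove the orthogonal factor in its polar decomposition. Each $f_t$ is a bijection with $\operatorname{Lip}f_t^{-1}\le C(d,K)$. This follows from the contraction principle in case 1, and from strong monotonicity for positive definite matrices and convex gradients. For triangular maps it follows by forward substitution, since the diagonal slopes are at least $1/K$. Now

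$$f_t\circ f_s^{-1}-\mathrm{Id}=(t-s)(f-\mathrm{Id})\circ f_s^{-1},$$

so a fine partition of $[0,1]$ factors both $f$ and $f^{-1}$.

In case 3, split time into intervals on which $\int\operatorname{Lip}v_t\,dt\le\log(3/2)$ and apply Grönwall's inequality. ∎

**Twist.** Pairs of distinct points in a convex open planar set form a space homotopy equivalent to a circle. The quotient in (4) has degree zero on it when $g$ preserves orientation, so $\tau$ exists. It is symmetric, because $\tau(a,b)-\tau(b,a)$ is constant and changes sign when $a$ and $b$ are swapped.

Angles add under composition. Hence twist is subadditive, and is unchanged by inversion or composition with orthogonal maps. For a residual, increasing triangular or monotone homeomorphism, the quotient in (4) is never a negative real number, so the twist is at most $2\pi$. Polar decomposition gives the same bound for affine maps.

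**Levels.** We say that a segment $[a,p]$ has *level $\alpha$ at $p$* if

$$\tau(z,p)\in[\alpha,\alpha+\pi]\qquad\text{for all }z\in[a,p).$$

Either endpoint may serve as $p$, and subsegments ending at $p$ inherit the level. If $\sin(\tau(z,p)-\alpha)\ge0$ for all $z\in[a,p)$, then by continuity the segment has level $\alpha+2\pi k$ for some integer $k$. A single value of $\tau(z,p)$ determines $k$.

**Lemma B.1.** *Let $g$ be $M$-bi-Lipschitz and let $[a,p]$ have level $\alpha$ at $p$. Suppose $\alpha'>\alpha$, $\delta>0$ and $\tau(a,p)-\alpha'\in[\delta,\pi-\delta]$. Then a subsegment of length at least $|p-a|\sin\delta/M^2$ has level $\alpha'$.*

**Proof.** Let $e=(p-a)/|p-a|$, and let $q$ minimise $y=\operatorname{Im}(\exp(-i\alpha')g/e)$ on $[a,p]$. Since

$$y(p)-y(q)\ge y(p)-y(a)\ge|p-a|\sin\delta/M,$$

the segment $[q,p]$ is long enough. By minimality it has level $\alpha'+2\pi k$ at $q$. The hypotheses give $\alpha<\alpha'<\alpha+\pi$, so $\tau(q,p)\in[\alpha,\alpha+\pi]\subset(\alpha'-\pi,\alpha'+\pi)$. Hence $k=0$. ∎

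### B.2 Extremal Rotation Forces Equal Areas

The following is a version of (5) at a finite scale.

**Proposition B.2.** *There is an absolute constant $c_0>0$ with the following property. Let $g$ be an orientation-preserving $M$-bi-Lipschitz map on a convex open planar set. Let $\eta\in(0,1)$, $\theta=c_0\eta/M^6$ and $\delta=\theta^{10}$. Suppose that:*

- *$\sigma$ is a segment of length $\rho$ and level $\alpha$, whose $\rho$-neighbourhood lies in the domain;*
- *$\Sigma$ is a line passing within $\delta\rho$ of both endpoints of $\sigma$, and $0<r\le\delta\rho$;*
- *no segment of length $\delta^2r$ in that neighbourhood has a level above $\alpha+\delta$.*

*Then $\Sigma$ contains a segment of length $r/\theta$ such that the rectangles of width $r$ on its two sides lie in the neighbourhood, and the areas of their images differ by a factor of at most $1+\eta$.*

**Proof.** Rotate the domain and range so that $\Sigma$ is the real axis and $\alpha=0$. Implied constants are absolute, and $c_0$ is small compared with them.

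*Step 1: two observations.* If $[a,p]$ lies in the neighbourhood, has a level at $p$, and has length at least $\theta^9r$, then

$$\tau(a,p)\le3\delta.\tag{B.1}$$

Indeed, its level is at most $\delta$, so $\tau(a,p)\le\pi+\delta$. If (B.1) failed, Lemma B.1 would give a segment of level $2\delta$ and length at least $\theta^9r\sin\delta/M^2\ge\delta^2r$.

Next, let $[a,p]$ have length $\ell$ and make an angle at most $3\beta$ with the horizontal. Suppose $|\tau(z,p)|\le3\beta$ for its points with $|z-p|\ge\beta\ell$. Then

$$\operatorname{Im}g\text{ varies by }O(M\beta\ell)\text{ on }[a,p].\tag{B.2}$$

If moreover $b\ge\beta$ and $M^2b$ is small, then

$$|\tau|=O(M^2b)\text{ for pairs at distance}\ge\ell/4\text{ within }b\ell\text{ of }[a,p].\tag{B.3}$$

To see this, note that $\operatorname{Im}g$ varies by $O(Mb\ell)$ on that set. Chords of length at least $\ell/8$ in it, and their images, are therefore within $O(M^2b)$ of horizontal. This proves (B.3) modulo $\pi$. Moving the pair through such chords to $\{a,p\}$ shows that the multiple of $\pi$ is zero.

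*Step 2: flattening three lines.* Call a rectangle $I\times[-r,r]$ *$\beta$-straight* if $|\tau|\le\beta$ for its pairs at distance at least $|I|/2$. Apply (B.1) along $\sigma$, and then (B.3) with $\beta=\delta$ and $b=2\delta$. The rectangle over the projection of $\sigma$ to $\Sigma$ is then $\theta^9$-straight. Its length is at least $r/(2\delta)$.

We shrink this rectangle three times, using $m=7,4,1$ and the lines at heights $0,r,-r$ respectively. Put $\beta=\theta^{m+2}$ and $\ell=r\theta^{-m}$. Suppose the current rectangle is $\beta$-straight and has length at least $2\ell$.

Let $p$ maximise $\operatorname{Im}(e^{2i\beta}g)$ on the chosen line within the rectangle. By straightness, the value at the right end exceeds every value in the left half, so $p$ lies in the right half. The part of the line to the left of $p$ has level $-2\beta$ at $p$, since the chord from the left end has $|\tau|\le\beta$.

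By (B.1), the segment of length $\ell$ ending at $p$ satisfies the hypotheses of (B.2). Thus $\operatorname{Im}g$ varies on it by $O(M\theta^2r)\le\theta r$. Pass to the rectangle over this segment. By (B.3) it is $O(M^2\theta^m)$-straight. For $m=7$ and $m=4$ this is at most $\theta^{m-1}$, as the next stage requires.

We end with an $O(M^2\theta)$-straight rectangle $R$ of length $r/\theta$. On each of its three lines, $\operatorname{Im}g$ varies by at most $\theta r$. It therefore varies by $O(Mr)$ on $R$. The continuity argument of Step 1 now gives an absolute $C_1$ such that $\operatorname{Re}g$ increases from left to right between any two points of $R$ at distance at least $C_1M^2r$.

*Step 3: the diagonals.* Let $\Xi$ be the increment of $\operatorname{Re}g$ along the middle line, so that

$$\frac r{2M\theta}\le\Xi\le\frac{Mr}\theta.$$

Let $R'$ be the upper or lower half of $R$, and let $W$ be the increment of $\operatorname{Im}g$ up its left side. Green's formula gives

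$$|g(R')|=-\oint_{\partial R'}\operatorname{Im}g\;d(\operatorname{Re}g)=W\Xi+O(M^2r^2).\tag{B.4}$$

Consider the diagonal of $R'$ with slope $\pm\theta$. Let $a$ be its left end and let $p$ maximise $\operatorname{Re}g$ on it. Then $p$ is within $C_1M^2r$ of the right end, and hence within $C_1M^2\theta r$ of the horizontal side containing that end. So

$$g(p)-g(a)=\Xi+O(M^3r)+i\big(\pm W+O(M^3\theta r)\big).$$

By maximality, $[a,p]$ has a level at $p$, so (B.1) applies. Straightness shows that $|\tau(a,p)|$ is small. The image chord thus has slope at most $\pm\theta+O(\delta)$, which gives

$$\pm W\le\pm\theta\Xi+O(M^3\theta r).$$

Using both signs and (B.4), we obtain

$$|g(R')|=\theta\Xi^2+O(M^4r^2)=\theta\Xi^2\big(1+O(M^6\theta)\big).$$

The main term is the same for both halves, and $M^6\theta=c_0\eta$. ∎

### B.3 Construction of the Target

Put

$$r_j=(j!)^{-10},\qquad e_j=\exp(i\pi\sqrt2\,j),\qquad n_j=ie_j.$$

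The lines on which $x\cdot n_j\in j^2r_j\mathbb Z$ are called *$j$-lines*. Since $\sqrt2$ has bounded continued fraction coefficients, any $C/\delta$ consecutive directions $e_j$ are $\delta$-dense modulo $\pi$, for an absolute constant $C$.

We need a way to reset one column of a derivative without accumulating distortion. In a Euclidean space with an orthogonal complex structure $\mathbf j$, define

$$\Delta(\xi,\nu)=\max\left(\|\operatorname{Gram}(\xi,\nu)-I\|_{\rm op},\ \tfrac12|\nu-\mathbf j\xi|\right).$$

For the columns of a linear map from $\mathbb R^2$, this number is the same in every positively oriented orthonormal frame.

**Lemma B.3.** *Let $0<\zeta\le1/300$, $t\in[3\zeta,4\zeta]$ and $\Delta(\xi,\nu)\le t$. Suppose $\nu'\perp\xi$ and $\big|\nu'-\mathbf j\xi/|\xi|\big|\le\zeta$. Then $|\nu'-\nu|\le16\zeta$, and*

$$\Delta(\xi,(1-s)\nu+s\nu')\le t\qquad\text{for }s\in[0,1].$$

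**Proof.** We have $|\nu'-\mathbf j\xi|\le\zeta+t\le2t$. This gives $|\nu'-\nu|\le4t$, and controls the second term in $\Delta$ by convexity. The new Gram matrix is

$$(1-s)\operatorname{Gram}(\xi,\nu)+s\operatorname{diag}\left(|\xi|^2,\ |\nu'|^2-(1-s)|\nu'-\nu|^2\right).$$

The last diagonal entry differs from one by at most $2\zeta+257\zeta^2\le t$. Both matrices are therefore within $t$ of $I$. ∎

**Proposition B.4.** *Let $0<\lambda\le1$ and $0<\eta\le\lambda^2/3000$. There are $j_0$ and smooth orientation-preserving diffeomorphisms $h_j$ of $\mathbb C$, for $j\ge j_0$, with $h_{j_0}=\mathrm{Id}$. They equal the identity outside $\mathbb D_2$ and converge uniformly to a map $h$. Moreover:*

1. *$\|\mathrm Dh_j^\top\mathrm Dh_j-I\|_{\rm op}\le4\eta$, $\ \|\mathrm Dh_j-\mathrm Dh_{j-1}\|_{\rm op}\le20\eta$, and $\|h-h_j\|_\infty=O(r_{j+1})$.*
2. *Let $j$ be large. Take a segment of a $j$-line with length in $[r_j,jr_j]$, and let $R^\pm$ be the rectangles of width $r_j$ on its $\pm n_j$ sides. If both lie in $\mathbb D_1$, then $|h(R^+)|\ge(1+\eta/2)|h(R^-)|$.*
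3. *$Jh=1+\sum_{k=1}^4JV_k$ almost everywhere, for maps $V_k:\mathbb C\to\mathbb C$ supported in $\mathbb D_4$ with $\operatorname{Lip}V_k\le C\lambda$. Here $C$ is absolute.*

**Proof.** Implied constants may depend on $\lambda$ and $\eta$, but not on $j$ or $j_0$. We choose $j_0$ last.

Alongside $h_j$ we construct maps $H_j$ into the quaternions. We use left multiplication by $\mathbf j$ as the complex structure there, and multiplication by $i$ on $\mathbb C$. Put $\omega(\xi,\nu)=\langle\mathbf i\xi,\nu\rangle$. If $H=H^{(1)}+H^{(2)}\mathbf j$ with complex components, then

$$\omega(\partial_1H,\partial_2H)=JH^{(1)}+JH^{(2)}.$$

Fix smooth cutoffs with values in $[0,1]$: $\chi$ equals one on $\mathbb D_1$ and is supported in $\mathbb D_2$, and $\chi_0$ equals one on $\mathbb D_3$ and is supported in $\mathbb D_4$. Start from $H_{j_0}=\chi_0\,(x_1+x_2\mathbf j)$, and set

$$E_j=Jh_j-1-\lambda^2\omega(\partial_1H_j,\partial_2H_j).$$

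Then $E_{j_0}=0$.

*The iteration.* Fix a smooth $b:\mathbb R\to[0,1]$, supported in $(0,1)$, with integral $1/2$. The functions

$$b_j^\pm(t)=\sum_{k\in\mathbb Z}b(\pm t-kj^2)-\frac1{2j^2}$$

are periodic with mean zero, and have primitives $B_j^\pm$ bounded by one.

Let $\xi,\nu$ be the derivatives of $h_{j-1}$ in directions $e_j,n_j$, mollified at scale $\ell_j=j^5r_j=j^{-5}r_{j-1}$. Define $\hat\xi,\hat\nu$ from $H_{j-1}$ in the same way. On the support of $\chi$, put

$$\nu^\pm=(1\pm\eta)\frac{i\xi}{|\xi|},\qquad
\hat\nu^\pm=\frac{\mathbf j\hat\xi}{|\hat\xi|}+\mu^\pm\frac{\mathbf i\hat\xi}{|\hat\xi|^2},$$

where $\mu^\pm=\omega(\hat\xi,\hat\nu)+\lambda^{-2}\,\xi\wedge(\nu^\pm-\nu)$. This choice ensures that

$$\lambda^2\omega(\hat\xi,\hat\nu^\pm-\hat\nu)=\xi\wedge(\nu^\pm-\nu).\tag{B.5}$$

Define

$$h_j=h_{j-1}+r_j\,\chi\sum_\pm B_j^\pm(x\cdot n_j/r_j)\,(\nu^\pm-\nu),$$

and define $H_j$ from $H_{j-1}$ by the same formula with hats.

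*Inductive bounds.* Put $\hat\eta=10\eta/\lambda^2\le1/300$. We claim that, on the support of $\chi$,

$$\Delta(\mathrm Dh_j)\le3\eta+\epsilon_j,\qquad
\Delta(\mathrm DH_j)\le3\hat\eta+\epsilon_j,\qquad
|E_j|\le\epsilon_j,\tag{B.6}$$

where $\epsilon_j=C_2\sum_{j_0<k\le j}k^{-2}$. We also claim that the second derivatives of both maps are at most $C_3/r_j$. Taking $j_0$ large makes every $\epsilon_j\le\eta/2$.

Assume the claims for $j-1$. The mollified derivatives differ from the actual ones by $O(C_3j^{-5})$. Since $\mathrm Dh_{j-1}$ and $\mathrm DH_{j-1}$ are bounded, the fields $\chi(\nu^\pm-\nu)$ and $\chi(\hat\nu^\pm-\hat\nu)$ have $k$th derivatives $O(\ell_j^{-k})$ for $k\le2$, with constants independent of $C_3$. The new second derivatives are therefore at most $C_3/r_{j-1}+O(1/r_j)$. This is at most $C_3/r_j$ for a suitable $C_3$, which we now fix.

In the frame $(e_j,n_j)$ we have

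$$\mathrm Dh_j=\Big(\xi,\ \nu+\chi\sum_\pm b_j^\pm(x\cdot n_j/r_j)(\nu^\pm-\nu)\Big)+O(j^{-5}),\tag{B.7}$$

and likewise for $H_j$. Also

$$\lambda^2\mu^\pm=(1\pm\eta)|\xi|-1-E_{j-1}+O(j^{-5}),$$

which has absolute value at most $8\eta$. Thus $|\mu^\pm|/|\hat\xi|\le\hat\eta$.

The bumps in $b_j^+$ and $b_j^-$ have disjoint supports. Up to $O(j^{-2})$, the second column in (B.7) is therefore a convex combination of $\nu$ with one of $\nu^\pm$. Lemma B.3, with $\zeta=\eta$ and $\zeta=\hat\eta$, gives the first two bounds in (B.6) for a suitable $C_2$. By (B.5) and (B.7),

$$\|E_j-E_{j-1}\|_\infty=O(j^{-5}),\tag{B.8}$$

which gives the third.

Each $h_j$ has positive Jacobian and is the identity outside a disc, so it is a diffeomorphism. Statement 1 follows from (B.6), (B.7) and Lemma B.3. The maps $H_j$ also converge uniformly, to a map $H$ whose Lipschitz constant is bounded by an absolute constant.

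*Statement 2.* On $R^+\cup R^-$, the fields $\xi$ and $\nu$ vary by $O(j^{-4})$. By (B.7), the mean of $Jh_j$ on $R^\pm$ is

$$\tfrac12\,\xi\wedge\nu+\tfrac12(1\pm\eta)|\xi|+O(j^{-2}).$$

The two means are at most $1+4\eta$ and differ by $\eta|\xi|+O(j^{-2})$. The sets $h(R^\pm)$ and $h_j(R^\pm)$ agree outside an $O(r_{j+1})$-neighbourhood of $h_j(\partial R^\pm)$. Replacing $h_j$ by $h$ therefore changes the means by $O(j^{-10})$, and the statement follows.

*Statement 3.* Let $E$ be smooth, supported in $\mathbb D_2$, and of integral zero. Then $E=\operatorname{div}v$ for a field supported in $\mathbb D_3$ that satisfies

$$\operatorname{Lip}v\le C\big(\|E\|_\infty\log(2/s)+s\|\nabla E\|_\infty\big),\qquad0<s<1.\tag{B.9}$$

Indeed, the gradient of the Newtonian potential satisfies (B.9): split the singular integral for its derivative at distance $s$. Outside $\mathbb D_2$ this field is divergence-free with zero flux, so it equals $\nabla^\perp q$ for a harmonic $q$. Subtract $\nabla^\perp(\chi_1q)$, where $\chi_1$ rises from zero to one between radii $2.3$ and $2.7$. This costs $O(\|E\|_\infty)$ and gives the required support.

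Each $E_j-E_{j-1}$ has integral zero, because compactly supported perturbations preserve the integral of a Jacobian. Its gradient is $O(1/r_j)$. Applying (B.8) and (B.9) with $s=r_j^2$ writes it as the divergence of a field with Lipschitz constant $O(j^{-4}\log j)$. Summing, and using weak convergence of Jacobians, gives

$$Jh=1+\lambda^2(JH^{(1)}+JH^{(2)})+\operatorname{div}v,$$

where $v$ vanishes outside $\mathbb D_3$, and $\operatorname{Lip}v\le\lambda^2$ if $j_0$ is large. Take

$$V_1=\lambda H^{(1)},\quad V_2=\lambda H^{(2)},\quad V_3=(v_1/\lambda,\ \lambda\chi_0x_2),\quad V_4=(\lambda\chi_0x_1,\ v_2/\lambda).$$

Then $JV_3+JV_4=\operatorname{div}v$, as required. ∎

**The target.** For small $s_0>0$, define $\Psi$ on $(-5,5)^2$ by applying $t\mapsto\Phi^{-1}(1/2+s_0t)$ to each coordinate. Then

$$\gamma_2(\Psi(E))=s_0^2|E|,\qquad \mathrm D\Psi=\sqrt{2\pi}\,s_0\,(I+o(1))\quad\text{as }s_0\to0.$$

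If a homeomorphism $k$ is the identity outside $\mathbb D_4$, let $\tilde k=\Psi\circ k\circ\Psi^{-1}$, extended by the identity. On families of maps with bounded derivatives, this conjugation changes derivatives by $o(1)$ uniformly. Set

$$f^\star=\tilde h^{-1}\times\mathrm{Id}_{\mathbb R^{d-2}},\qquad P_X^\star=f^\star\#\gamma_d.$$

For Borel $E\subset(-5,5)^2$ and $Q\subset\mathbb R^{d-2}$ we then have

$$P_X^\star(\Psi(E)\times Q)=s_0^2\,|h(E)|\,\gamma_{d-2}(Q).\tag{B.10}$$

Given $\Lambda$ and $\kappa$, choose $\lambda$, then $\eta$, then $s_0$ sufficiently small. Statement 1 gives $\operatorname{BiLip}f^\star\le\Lambda$ and $\operatorname{BiLip}\tilde h_j\le\Lambda$. It also gives $Jh\in[1-4\eta,1+4\eta]$, so $\Lambda^{-1}\gamma_d\le P_X^\star\le\Lambda\gamma_d$. From now on, constants may depend on these choices.

### B.4 One Indexed Layer Suffices

**Proof of Theorem 3.1.** The functions $a_k(u)=\sqrt2\cos(2\pi k\Phi(u))$, for $1\le k\le4$, are bounded and Lipschitz. Under $\gamma_1$ they are centred and orthonormal. Put

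$$K_u=\mathrm{Id}+\sum_{k=1}^4a_k(u)V_k,\qquad F^{-1}(\cdot;u)=\tilde K_u\times\mathrm{Id}.$$

Since $\operatorname{Lip}(K_u-\mathrm{Id})\le C\lambda$, this is a residual layer with constant at most $\kappa$ when $\lambda$ and $s_0$ are small. It is jointly Lipschitz in $x$ and $u$.

For $2\times2$ matrices, $\det(I+B)=1+\operatorname{tr}B+\det B$, and $\det$ is a quadratic form. Hence

$$\mathbb E\,JK_U=1+\sum_kJV_k=Jh.$$

It follows that $\mathbb E|K_U(E)|=|h(E)|$ for every Borel set $E$. The law of $X$ therefore satisfies (B.10). Outside the region covered by (B.10), both it and $P_X^\star$ agree with $\gamma_d$. ∎

### B.5 The Rate in the Plane

**Proof of Theorem 2.4.** For the upper bound, statement 1 of Proposition B.4 shows that each $\tilde h_j\circ\tilde h_{j-1}^{-1}$ is an admissible layer in (3). Thus $\tilde h_n^{-1}$ has depth at most $n$. It is uniformly within $O(r_n)$ of $f^\star$, and $\log(1/r_n)\asymp n\log n$.

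For the lower bound, let $n$ be the largest integer with $r_n^3\ge\varepsilon$, so that $n\asymp n(\varepsilon)$. Since $\gamma_2$ is invariant under reflection, we may assume that $g=f^{-1}\circ\Psi$ preserves orientation. On $\mathbb D_1$ it is $M$-bi-Lipschitz with $M=O(\operatorname{BiLip}f)$, and $\operatorname{Tw}g\le\operatorname{Tw}f+2\pi$.

Take $\theta$ and $\delta$ from Proposition B.2 with tolerance $\eta/4$, so that $\delta\asymp M^{-60}$. We may assume $n\ge C_4/\delta$ for a large constant $C_4$, since otherwise the result is immediate.

*The strips have unequal images.* Let $n/2\le j\le n$ and let $R^\pm$ be as in Proposition B.4. The target has a bounded density, and $\Psi(R^\pm)$ has bounded perimeter. The bound on $d_{\rm LP}$ and (B.10) give

$$\gamma_2(g(R^\pm))=s_0^2|h(R^\pm)|+O(\varepsilon)=s_0^2|h(R^\pm)|\,(1+O(r_j)).$$

In the same way $\gamma_2(g(\mathbb D_1))$ is bounded below, so $|g|=O(M)$ on $\mathbb D_1$. The Gaussian log-density therefore varies by $O(M^2jr_j)$ on $g(R^+\cup R^-)$. As $M\le j$, we conclude that

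$$|g(R^+)|>(1+\eta/4)\,|g(R^-)|.\tag{B.11}$$

*The levels increase.* Let $T_j$ be the supremum of the levels of segments of length $r_j$ in $\mathbb D_{1-4r_j}$. This is nondecreasing in $j$, and finite above because $\tau$ is continuous on compact sets of pairs.

Such segments exist for $j\ge n/2$. Take a unit segment $[a,b]$ centred at the origin, and let $p$ maximise $\langle g(b)-g(a),g(\cdot)\rangle$ on it. Then $[a,p]$ has a level at $p$ and length at least $M^{-2}$.

Let $i\ge n/2$. Choose a segment $\sigma\subset\mathbb D_{1-4r_i}$ of length $r_i$ and level at least $T_i-\delta/2$. Some $j$ with $i<j\le i+O(1/\delta)$ has $e_j$ within $\delta/2$ of the direction of $\sigma$, modulo $\pi$. Since $i\ge2/\delta$, we have

$$j^2r_j\le\delta r_i/2,\qquad r_{j+1}\le\delta^2r_j,\qquad1/\theta\le j.$$

So a $j$-line passes within $\delta r_i$ of both endpoints of $\sigma$. The $r_i$-neighbourhood of $\sigma$ lies in $\mathbb D_{1-4r_{j+1}}$.

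If $j<n$ and $T_{j+1}\le T_i+\delta/2$, then Proposition B.2 applies with $r=r_j$ and contradicts (B.11). Hence, between $n/2$ and $n$, the sequence $T_i$ gains $\delta/2$ every $O(1/\delta)$ indices. All levels lie in $[\inf\tau-\pi,\sup\tau]$, so

$$\operatorname{Tw}g+\pi\ge c\,n\delta^2\asymp nM^{-120}.\qquad∎$$

### B.6 Depth Diverges in Every Dimension

**Proof of Theorem 2.2.** Suppose that $\operatorname{depth}f_n\le N$ along a subsequence. By moving translations, we may assume that all layers in (3) except the last fix the origin. The maps $f_n$ are uniformly bi-Lipschitz and the measures $f_n\#P_Z$ are tight, so $f_n^{-1}(0)$ is bounded.

As in Cornish et al. (2020), Arzelà–Ascoli lets us pass to a limit, here in each layer. We obtain admissible $\phi_1,\dots,\phi_N$ whose composition pushes $P_X^\star$ to an orthogonal image of $P_Z$. The density of that image is continuous. It is also positive, since the composition is bi-Lipschitz and $P_X^\star\ge\Lambda^{-1}\gamma_d$.

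Write points of $\Omega=\mathbb D_1\times(0,1)^{d-2}$ as $(x,w)$. For $d=2$, everything concerning $w$ should be omitted. Put

$$G_0=\mathrm{Id},\qquad G_1=\Psi\times\mathrm{Id},\qquad G_{i+1}=\phi_i\circ G_i\quad(1\le i\le N),$$

and interpolate affinely to define $G_t$ for $0\le t\le T:=N+1$. There is an $M$ such that all these maps are $M$-bi-Lipschitz on $\Omega$. Write $\mathbf G=(G_0,\dots,G_T)$.

*Step 1: planar quotients.* Call $\mathbf H$ a *tangent* if it is a locally uniform limit of maps

$$\mathbf G^k(z)=\frac{\mathbf G(z_k+\rho_kz)-\mathbf G(z_k)}{\rho_k},\qquad\frac{\rho_k}{\operatorname{dist}(z_k,\partial\Omega)}\to0.$$

The tangents form a compact family, closed under recentring and rescaling. Their interpolants $H_t$ are $M$-bi-Lipschitz.

Let $a_*$ be the essential supremum of the Frobenius norm $|\partial_w\mathbf G|$. For *every* fixed $x$, we have $|\partial_w\mathbf G(x,\cdot)|\le a_*$ almost everywhere, because this bound passes to uniform limits. Taking a limit of derivatives at suitable points of differentiability gives a linear tangent whose $w$-derivative $A$ satisfies $|A|=a_*$. Let $\mathcal T$ be the nonempty compact family of tangents with

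$$\mathbf H(x,w)=\mathbf H(x,0)+Aw.$$

The interpolated matrices $A_t$ are injective. Choose linear maps $\Pi_t:\mathbb R^d\to\mathbb C$, continuous in $t$, that vanish on the range of $A_t$ and are isometric on its orthogonal complement. Take $\Pi_0(x,w)=x$. For $\mathbf H\in\mathcal T$, the planar maps $g_t=\Pi_tH_t(\cdot,0)$ are $M$-bi-Lipschitz, since

$$|g_t(b)-g_t(a)|=\min_w|H_t(b,w)-H_t(a,0)|.$$

As $g_0=\mathrm{Id}$, they preserve orientation.

Let $\tau_{\mathbf H}(a,b)$ be the total change of argument along $t\mapsto g_t(b)-g_t(a)$. This is an angle function for $g_T$, and is continuous in $\mathbf H$. It is uniformly bounded, because these paths, divided by $b-a$, are equicontinuous and bounded away from zero.

*Step 2: an extremal segment.* Let $\alpha_*$ be the supremum of the levels of all segments, over all $\mathbf H\in\mathcal T$. It is finite. By rescaling and compactness, it is attained by some $\mathbf H$ on a unit segment $\sigma$, at an endpoint $p$.

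Lemma B.1 forces $\tau_{\mathbf H}(z,p)=\alpha_*$ for every other $z\in\sigma$. So $g_T$ maps $\sigma$ into a ray, and does so monotonically because it is injective. By continuity, $\tau_{\mathbf H}=\alpha_*$ on all pairs in $\sigma$.

Let $\mathbf G^k\to\mathbf H$. For any fixed cube $Q$, write $\operatorname{avg}_Q$ for the mean over $w\in Q$. Maximality of $|A|$ gives

$$\operatorname{avg}_Q|\partial_w\mathbf G^k(x,\cdot)-A|^2\le2\left\langle A,\ A-\operatorname{avg}_Q\partial_w\mathbf G^k(x,\cdot)\right\rangle\to0.\tag{B.12}$$

The convergence is uniform for bounded $x$, because the mean of a derivative is a boundary integral.

Choose $j=j(k)\to\infty$ so that $e_j$ tends to the direction of $\sigma$ modulo $\pi$, and $j^2r_j/\rho_k\to0$. There are then unit segments $\sigma_k\to\sigma$ that lie on rescaled $j$-lines. The rescaled strips have width $\varrho_k=r_j/\rho_k$.

*Step 3: zooming in on the strips.* All $(p,w)\in\sigma_k\times(0,1)^{d-2}$ outside a set of measure $o(1)$ have both of the following properties, with uniform error terms.

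- **(i)** $|\mathbf G^k(p,w+w')-\mathbf G^k(p,w)-Aw'|\le o(1)|w'|$ whenever $|w'|\le M^2$.
- **(ii)** For every fixed positive integer $L$, the mean of $|\partial_w\mathbf G^k-A|^2$ on the $d$-dimensional ball of radius $L\varrho_k$ about $(p,w)$ is $o(1)$.

For (i), apply the Hardy–Littlewood maximal inequality in $w$ to (B.12). At most points, the Lipschitz function $w'\mapsto\mathbf G^k(p,w+w')-Aw'$ has small mean gradient norm on every ball about zero of radius at most $2M^2$. Poincaré's inequality and the Lipschitz bound then make its oscillation small relative to the radius. For (ii), average over $(p,w)$ and use (B.12), Markov's inequality and a diagonal choice in $L$.

Suppose (i) holds and $0<|z-p|\le1$. Put $v=G_t^k(z,w)-G_t^k(p,w)$. The orthogonal projection of $v$ to the range of $A_t$ is $A_tw'$ with $|w'|\le M^2|z-p|$. Consequently, for large $k$,

$$|\Pi_tv|=|v-A_tw'|\ge|G_t^k(z,w)-G_t^k(p,w+w')|-o(1)|w'|\ge\frac{|z-p|}{2M}.$$

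The total change of argument of $t\mapsto\Pi_tv$ is therefore well defined and continuous in $z$. Denote it by $\tau^k(z,p;w)$.

Take $\theta$ and $\delta$ from Proposition B.2 with tolerance $\eta/4$. Parametrise $\sigma_k$ by $s\in[0,1]$, with unit direction $u_k$, and put

$$y_{k,w}(s)=\operatorname{Im}\left(e^{-i(\alpha_*-\delta)}\,\Pi_TG_T^k(\sigma_k(s),w)/u_k\right).$$

These functions are $M$-Lipschitz. By Step 2 they converge, uniformly in $s$ and $w$, to a function that increases at rate at least $\sin\delta/M$.

Call $s$ a *record* if $y_{k,w}(s)=\max_{[0,s]}y_{k,w}$. For large $k$, the running maximum increases by at least $\sin\delta/(4M)$ on $[1/2,1]$, and each new value is attained at a record. So for every $w$, the records in $[1/2,1]$ have measure at least $\sin\delta/(4M^2)$. We can therefore choose such a record $(p_k,w_k)$ that also satisfies (i) and (ii).

For all $z\in\sigma_k$ preceding $p_k$, we then have

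$$\tau^k(z,p_k;w_k)\in[\alpha_*-\delta,\ \alpha_*-\delta+\pi].\tag{B.13}$$

Modulo $2\pi$, this is the record property. The multiple of $2\pi$ is constant by continuity. It is zero because, for the initial point of $\sigma_k$, the angle tends to $\alpha_*$.

Rescale $\mathbf G^k$ about $(p_k,w_k)$ by $\varrho_k$, and pass to a subsequential limit $\mathbf H'$. By (ii), $\mathbf H'\in\mathcal T$. Let $g'=\Pi_TH_T'(\cdot,0)$, and let $\Sigma$ be the limit of the $j$-lines through $p_k$. By (B.13), $\Sigma$ contains arbitrarily long segments of level $\alpha_*-\delta$. No segment has a level above $\alpha_*$. Proposition B.2, with $r=1$ and $\rho=1/\delta$, gives rectangles $R^\pm$ of width one and length $1/\theta$ on the two sides of $\Sigma$ such that

$$|g'(R^+)|\le(1+\eta/4)\,|g'(R^-)|.\tag{B.14}$$

We label the sides using a subsequential limit of $n_j$.

*Step 4: comparing volumes.* Let $Q$ be a unit cube in $\mathbb R^{d-2}$. The sets $R^\pm\times Q$ are rescaled limits of sets $R_k^\pm\times Q_k\subset\Omega$, where $R_k^\pm$ are rectangles of the kind in Proposition B.4. By that proposition and (B.10), the masses that $P_X^\star$ assigns to $\Psi(R_k^\pm)\times Q_k$ have ratio at least $1+\eta/2$.

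These are also the masses of $G_T(R_k^\pm\times Q_k)$ under a continuous positive density. The two images lie in a bounded set, and the diameter of their union tends to zero. Their volumes thus have ratio at least $1+\eta/2-o(1)$. Weak convergence of Jacobians gives

$$|H_T'(R^+\times Q)|\ge(1+\eta/2)\,|H_T'(R^-\times Q)|.$$

Under $\Pi_T$, the fibre of $H_T'(R^\pm\times Q)$ over each point of $g'(R^\pm)$ is a translate of $A_TQ$. By Fubini's theorem, the two volumes equal $|g'(R^\pm)|$ times a common positive constant. This contradicts (B.14). ∎

**Proof of Corollary 2.3.** By Theorem 2.2, $P_X^\star$ lies outside the weak closure of $\{f\#\gamma_d:\operatorname{depth}f\le N\}$. The measures $(\tilde h_j^{-1}\times\mathrm{Id})\#\gamma_d$ converge weakly to $P_X^\star$, so they also lie outside it for large $j$. Each map $\tilde h_j^{-1}\times\mathrm{Id}$ is a smooth diffeomorphism with bi-Lipschitz constant at most $\Lambda$. ∎
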